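# A Shifted Gauss–Newton Flow for Computing All Tensor Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted power methods for the eigenproblem $\mathcal Ax^{m-1}=\lambda x$ are repelled by unstable eigenpairs, and the known polynomial bounds for homotopy methods concern random or well-conditioned tensors. We introduce a Gauss–Newton flow whose shift decreases from infinity to zero. For every complex tensor of order $m\ge3$ and dimension $n\ge2$, scaled to Frobenius norm at most one, the flow converges from almost every starting point. Each nondegenerate class of eigenpairs, whether stable, unstable, or nonreal, attracts exactly the fraction $(m-2)/(m-1)^n$ of the starting points, and one trivial limit attracts the fraction $(m-1)^{-n}$. The flow can also be integrated efficiently for every such tensor. A complex eigenpair with residual $\varepsilon$ is found in an expected number of arithmetic operations that is polynomial in $n$, $m$, $\log(1/\varepsilon)$, and the cost of evaluating $\mathcal Ax^{m-1}$. The expectation is over the starting point alone. All nondegenerate eigenpairs are found with high probability at an expected cost equal to the generic number of eigenpairs times a polynomial, in which their conditioning enters only through its logarithm.

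## 1. Introduction

Tensor eigenpairs were introduced by Lim [18] and Qi [20]. We use the complex version in the normalization of Kolda and Mayo [16].

**Definition 1.1.** Let $\mathcal A$ be a complex tensor of order $m$ and dimension $n$, and let
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Then $(\lambda,x)\in\mathbb C\times\mathbb C^n$ is an *eigenpair* if $\mathcal Ax^{m-1}=\lambda x$ and $x^\dagger x=1$. Its *class* consists of the pairs $(e^{i(m-2)\varphi}\lambda,e^{i\varphi}x)$ with $\varphi\in\mathbb R$.

A generic tensor, symmetric or not, has
$$M=\frac{(m-1)^n-1}{m-2}$$
classes [6]. For real symmetric tensors, the shifted symmetric higher-order power method (SS-HOPM) of [16] generically converges to local extrema of $\mathcal Ax^m$ on the sphere. Kolda and Mayo asked how the remaining, unstable eigenpairs can be computed. They also proposed a complex iteration without a convergence theory, and left open how the iteration count depends on $m$ and $n$.

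Several later methods reach more eigenpairs. Newton correction methods [14] converge locally to unstable eigenpairs, and the dynamical systems of [3] find some of them in experiments. Semidefinite relaxations [8] and homotopy methods [7] can produce complete lists, but without a polynomial bound on the cost per eigenpair. Breiding [4] proved a polynomial bound on average over complex Gaussian tensors, following the work on Smale's 17th problem in [2, 5, 17]. For a fixed input, the bounds in that line of work are polynomial in a condition number, which can be infinite.

In this paper, we give a method that reaches every nondegenerate eigenpair and whose expected cost is polynomial for every tensor. It is a Levenberg–Marquardt direction with an explicit step length and a decreasing shift. We have three main results.

- The flow converges from almost every starting point, and all nondegenerate classes have basins of exactly the same volume (Theorem 4.3).
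- A complex eigenpair of any tensor can be computed to residual $\varepsilon$ with expected cost polynomial in $n$, $m$, $\log(1/\varepsilon)$, and the evaluation cost (Theorem 5.5 and Corollary 5.6). No genericity or conditioning is assumed.
- All nondegenerate eigenpairs, including the unstable real ones, can be computed with high probability at expected cost $M$ times a polynomial, with logarithmic dependence on their conditioning (Corollary 5.7).

The flow is obtained by applying Moser's construction [19] to a path of Kähler forms, as is done for degenerations of projective varieties in [11]. Equal probabilities for the zeros of a system first appeared, to our knowledge, in the randomized homotopy of Beltrán and Pardo [2], which draws an auxiliary random system. Here the only random input is the starting vector. The cost bound comes from counting ramification points of curves, a count that does not depend on the tensor. The closest analogue we know is the analysis of path lifting for polynomials in one variable in [15].

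Costs are counted in exact real arithmetic operations, comparisons, and square roots. The exponents are large, and we report no numerical experiments. The polynomial bound is for finding *some complex* eigenpair; a particular eigenpair, or a real one, may require on the order of $M$ starts.

## 2. Preliminaries

Throughout, $n\ge2$, $m\ge3$, and $d=m-1$. We scale $\mathcal A$ so that $\|\mathcal A\|_F\le1$, which does not change its eigenvectors. Constants in $O(\cdot)$, including those in exponents, are absolute. We write $E$ for the length of a division-free straight-line program that evaluates $F(x)=\mathcal Ax^{m-1}$. For a dense tensor, $E=O(n^m)$.

### 2.1. Tensors

At an eigenpair, let the columns of $U$ be an orthonormal basis of $x^\perp$, and put
$$C(\lambda,x)=U^\dagger(DF(x)-\lambda I)U .$$
The class is *nondegenerate* if this matrix is invertible. For a real eigenpair of a real symmetric tensor, it is the projected Hessian of [16], and the eigenpair is *unstable* if it is indefinite.

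As in [4, 6], we make the problem homogeneous. For $z=(x,\ell)\in\mathbb C^{n+1}$, let
$$G(z)=F(x)-\ell^{d-1}x. \tag{2.1}$$
This is a system of $n$ forms of degree $d$ on the projective space $\mathbb P^n$. It has the simple zero $o=[0:1]$. Every other zero gives the eigenpair $((\ell/\|x\|)^{d-1},x/\|x\|)$, and every class arises in this way.

**Lemma 2.1.** *The zeros of $G$ above a nondegenerate class are isolated and have total multiplicity $d-1$.*

*Proof.* If $(\lambda_*,x_*)$ is in the class, the map $(u,\lambda)\mapsto F(x_*+u)-\lambda(x_*+u)$, with $u\perp x_*$, has an invertible derivative at $(0,\lambda_*)$. Now substitute $\lambda=\ell^{d-1}$. ∎

### 2.2. Random polynomial systems

Let $\mathcal V$ be the space of symmetric tensors in $(\mathbb C^{n+1})^{\otimes d}$. Then $G(z)=\Gamma z^{\otimes d}$ for a linear map $\Gamma$ of operator norm at most $2$. For $\tau\ge0$, define
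$$\|a\|_\tau^2=\|a\|^2+\tau\|\Gamma a\|^2,\qquad \psi(z,\tau)=\log\|z^{\otimes d}\|_\tau^2,\qquad \omega_\tau=\frac{i}{2\pi}\partial\bar\partial\psi,\qquad \mu_\tau=\frac{\omega_\tau^n}{d^n}.$$
Let $X=\{[z^{\otimes d}]\}\cong\mathbb P^n$ be the Veronese variety, and let $\hat X\subset\mathcal V$ be the cone over it. The probability measure $\mu_\tau$ is the normalized volume of $X$ in the Fubini–Study metric of $\|\cdot\|_\tau$. In particular, $\mu_0$ is uniform on $\mathbb P^n$.

Let $R:\mathcal V\to\mathbb C^n$ and $L:\mathbb C^n\to\mathbb C^n$ be independent standard complex Gaussian matrices, and set
$$H_\tau(z)=Rz^{\otimes d}+\sqrt\tau\,LG(z).$$
The components of $H_\tau$ are independent standard Gaussian functionals for the norm $\|\cdot\|_\tau$. The Kac–Rice formula gives the following [1, 10].

**Property 2.2.** *For each $\tau$, the system $H_\tau$ almost surely has $d^n$ simple zeros, and one chosen uniformly among them has law $\mu_\tau$. Given that the chosen zero is $z$, the law of $(R,L)$ is the Gaussian law conditioned on $H_\tau(z)=0$ and reweighted by $|\det DH_\tau(z)|^2$.*

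**Lemma 2.3.** *Let $\Xi=\|L^{-1}\|\max_{\|z\|=1}\|Rz^{\otimes d}\|$. Then $\Pr(\Xi>t)=O(n^2d/t^2)$. For $\tau>0$, the zeros of $H_\tau$ are the zeros of a system that differs from $G$ by at most $\Xi/\sqrt\tau$ on the unit sphere.*

*Proof.* The system is $G+\tau^{-1/2}L^{-1}Rz^{\otimes d}$. We have $\Pr(\|L^{-1}\|>t)\le n/t^2$ by [9]. On the unit ball, the Lipschitz constant of a form of degree $d$ is at most $d$ times its maximum. A net of mesh $1/(2d)$ therefore gives $\mathbb E\max\|Rz^{\otimes d}\|^2=O(n\log d)$. The bound follows by independence. ∎

### 2.3. Holomorphic maps

We use Rouché's theorem in several variables and the following form of Schottky's theorem.

**Property 2.4.** *If $\chi$ is holomorphic on a disc, omits the values $\pm K$, and has modulus at most $2K$ at the center, then $|\chi|=O(K)$ on the concentric disc of half the radius.*

We also need to pass from half of the directions to all of them.

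**Lemma 2.5.** *Let $P$ be a homogeneous polynomial map of degree $k$ from $\mathbb C^n$ to a Hilbert space. If $\|P\|\le b$ on at least half of the unit sphere, then $\|P\|\le(3n)^kb$ on the whole sphere.*

*Proof.* Rotate so that the maximum $P_{\max}$ is attained at the first basis vector. The function $t\mapsto\log\|P(v_1,tv')\|$ is subharmonic. Averaging over the sphere gives
$$\mathbb E\log\|P(v)\|\ge\log P_{\max}+k\,\mathbb E\log|v_1|\ge\log P_{\max}-\tfrac k2\log(3n).$$
If $b\le P_{\max}$, the left side is at most $\frac12\log b+\frac12\log P_{\max}$. ∎

## 3. The complex shifted power method

The complex SS-HOPM of [16], with shift $\alpha\in\mathbb C$, replaces a unit vector $x$ by the normalization of
$$x+\frac{F(x)-\lambda x}{\lambda+\alpha},\qquad \lambda=x^\dagger F(x).$$
Complex shifts do not remove the restriction to stable eigenpairs.

**Proposition 3.1.** *Let $(\lambda,x)$ be an unstable real eigenpair of a real symmetric tensor. For every $\alpha\in\mathbb C$, at each member of its class where the iteration is defined, the linearization has an eigenvalue of modulus greater than one.*

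*Proof.* At $(\lambda',e^{i\varphi}x)$, the linearization acts on $x^\perp$ as $I+\kappa C(\lambda,x)$, where $\kappa=e^{i(m-2)\varphi}/(\lambda'+\alpha)\ne0$. Since $C$ is indefinite, it has an eigenvalue $\gamma\ne0$ with $\gamma\operatorname{Re}\kappa\ge0$. Then $|1+\kappa\gamma|>1$. ∎

We therefore move the shift into the Gauss–Newton equations.

## 4. The shifted Gauss–Newton flow

For a unit vector $z\in\mathbb C^{n+1}$, let
$$r=G(z),\qquad J=DG(z)(I-zz^\dagger).$$
The *shifted Gauss–Newton flow* is defined for $\tau\ge0$ by
$$(dI+\tau JJ^\dagger)\,w=r,\qquad \frac{dz}{d\tau}=-\frac{J^\dagger w}{2(1+d\tau\,r^\dagger w)}. \tag{4.1}$$
Its direction is that of Levenberg and Marquardt with shift $d/\tau$. The field is smooth because $r^\dagger w\ge0$, and it satisfies $z^\dagger z'=0$. Solutions therefore stay on the sphere and exist for all $\tau\ge0$. The field commutes with multiplication by a phase, so it induces a flow on $\mathbb P^n$.

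### 4.1. Convergence analysis

The step length in (4.1) is chosen so that the flow transports the measures $\mu_\tau$ exactly. Subscripts on $\psi$ denote derivatives.

**Lemma 4.1.** *In any holomorphic coordinates $\xi$ on $\mathbb P^n$, the flow satisfies*
$$\sum_j\psi_{j\bar k}\,\xi_j'=-\tfrac12\psi_{\tau\bar k}. \tag{4.2}$$
*If $z(0)$ is uniform on the sphere, then $[z(\tau)]$ has law $\mu_\tau$ for every $\tau$.*

*Proof.* Equation (4.2) does not depend on the coordinates, so we check it in the chart $z+u$, $u\perp z$, at $u=0$. With $s=1+\tau\|r\|^2$, it reads
$$\left(\frac{dI+\tau J^\dagger J}{s}-\frac{\tau^2J^\dagger rr^\dagger J}{s^2}\right)u'=-\frac{J^\dagger r}{2s^2}.$$
The definition of $w$ gives $(dI+\tau J^\dagger J)J^\dagger w=J^\dagger r$ and $\tau r^\dagger JJ^\dagger w=\|r\|^2-d\,r^\dagger w$. Hence the matrix on the left maps $J^\dagger w$ to $(1+d\tau r^\dagger w)J^\dagger r/s^2$. This proves (4.2).

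Let $V$ be the corresponding real vector field. By (4.2),
$$\iota_V(i\partial\bar\partial\psi)=\tfrac i2(\partial-\bar\partial)\psi_\tau .$$
Cartan's formula now gives $\mathcal L_V\omega_\tau=-\partial_\tau\omega_\tau$. The flow thus carries $\omega_0$ to $\omega_\tau$, and so it carries $\mu_0$ to $\mu_\tau$. ∎

**Lemma 4.2.** *For a uniform starting point, $\mathbb E\int_0^\infty\|z'(\tau)\|\,d\tau<\infty$.*

*Proof.* A simple zero of $H_\tau$ moves with velocity $-(DH_\tau)^{-1}\partial_\tau H_\tau$. Fix $z$ and $\tau>0$, and condition on $H_\tau(z)=0$. For each component $h$ of $H_\tau$, the conditional covariances are
$$\mathbb E\,[\partial_jh\,\overline{\partial_kh}]=e^\psi\psi_{j\bar k},\qquad \mathbb E\,[\partial_\tau h\,\overline{\partial_kh}]=\tfrac12e^\psi\psi_{\tau\bar k}.$$
Comparison with (4.2) shows that $\partial_\tau H_\tau=-DH_\tau\,\xi'+\nu$, where $\nu$ is a centered Gaussian vector independent of $DH_\tau$. Reweighting by $|\det DH_\tau|^2$ preserves this independence. By symmetry of $\nu$, the conditional mean speed of the zero is at least $\|z'\|$.

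By Property 2.2 and Lemma 4.1, the expectation in the statement is thus at most $d^{-n}$ times the expected total length of the paths of simple zeros of $H_\tau$. Put $\sqrt\tau=\tan\vartheta$. These paths form a semialgebraic curve of bounded complexity in the product of $\mathbb P^n$ with a circle. The length of such a curve is bounded in terms of $n$ and $d$ alone [23]. ∎

**Theorem 4.3.** *For every tensor $\mathcal A$, the flow (4.1) has the following properties.*

(a) *For almost every $z(0)$, the trajectory has finite length and converges to a zero of $G$.*

(b) *The starting points attracted to an isolated zero of multiplicity $k$ in $\mathbb P^n$ have measure exactly $k/d^n$.*

(c) *Each nondegenerate class of eigenpairs attracts a set of measure exactly $(m-2)/(m-1)^n$. The trivial zero $o$ attracts a set of measure $(m-1)^{-n}$, and almost every other starting point leads to an eigenpair.*

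*Proof.* (a) Lemma 4.2 gives finite length and convergence almost surely. By Lemma 4.1, Property 2.2, and Lemma 2.3, $G(z(\tau))\to0$ in probability. So the limit is a zero of $G$.

(b) Take a small ball about the zero whose closure contains no other zero. By Lemma 2.3 and Rouché's theorem, the ball contains exactly $k$ zeros of $H_\tau$ with probability tending to one. Its $\mu_\tau$-measure therefore tends to $k/d^n$. By (a), this measure also tends to the measure of the basin.

(c) Combine (a) and (b) with Lemma 2.1. ∎

Part (a) does not require the number of classes to be finite.

**Example 4.4.** The Kofidis–Regalia tensor studied in [16] has $m=4$, $n=3$, and eleven nondegenerate real classes. Five of them are unstable, and SS-HOPM found none of these. After scaling, each of the eleven attracts $2/27$ of the starting points of (4.1). A random start thus leads to an unstable real eigenpair with probability $10/27$. □

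## 5. The cost of following the flow

For large $\tau$, the metric $\omega_\tau$ can be extremely anisotropic in the coordinates $z$. We show that the variety $X$ is nevertheless nearly flat, in the norm $\|\cdot\|_\tau$, around most of its points. Flatness then allows long Taylor steps.

### 5.1. Flatness

Fix a Hermitian norm on $\mathcal V$. For a unit vector $p\in\hat X$, let $T_p$ be the orthogonal complement of $p$ in the tangent space of $\hat X$ at $p$. We say that $X$ is *$t$-flat at $p$* if there is a holomorphic map $g$ on the open ball of radius $t$ in $T_p$, with values orthogonal to $p$ and $T_p$, such that
$$g(0)=0,\qquad \|Dg\|\le1,\qquad p+\xi+g(\xi)\in\hat X .$$
Necessarily $Dg(0)=0$.

We use the following criterion. Let $K\ge2$ and $t\le1$, and let $\phi$ map the ball of radius $t$ in $\mathbb C^n$ holomorphically into $\hat X$. Suppose that
$$K^{-1}\le\|\phi(0)\|\le K,\qquad \|D\phi\|\le K,\qquad \operatorname{dist}\big(D\phi(0)\xi,\ \mathbb C\phi(0)\big)\ge\|\xi\|/K. \tag{5.1}$$
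Then $X$ is $t/K^{O(1)}$-flat at $p=\phi(0)/\|\phi(0)\|$. Indeed, on a ball of radius $t/K^{O(1)}$, the map $\phi/\langle\phi,p\rangle$ has first derivative at most $K^{O(1)}$. By Cauchy's estimate its second derivative is at most $K^{O(1)}/t$. The inverse function theorem, applied to its projection on $T_p$, gives $g$.

The next lemma is the main estimate. It is uniform in the norm and in $d$.

**Lemma 5.1.** *For every Hermitian norm on $\mathcal V$ and every $0<t\le1$, the points at which $X$ is not $t$-flat have normalized volume at most $n^{O(1)}t^2$.*

*Proof.* Write $D=d^n$, and let $\mu$ be the normalized volume.

*A random projection.* Let $\mathbf a=(a_0,\dots,a_n)$ be independent standard Gaussian functionals on $\mathcal V$. Almost surely they define a finite map $\pi:X\to\mathbb P^n$ of degree $D$. Choose $[1:\zeta]$ uniformly in $\mathbb P^n$, and choose $p$ uniformly among its preimages.

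Let $\mathbf a_p$ be the restriction of $\mathbf a$ to $\mathbb Cp\oplus T_p$. The Jacobian of $\pi$ at $p$ is $|\det\mathbf a_p|^2/\|\mathbf a(p)\|^{2n+2}$, and its Gaussian mean does not depend on $p$. By the area formula, $p$ has law $\mu$, and the law of $\mathbf a$ given $p$ is Gaussian reweighted by this Jacobian. Under that law:

- $\mathbf a(p)$ has a uniform direction, and its squared length is exponential with mean one;
- the component of $\mathbf a|_{T_p}$ along $\mathbf a(p)$ is standard Gaussian;
- the remaining $n\times n$ block is Gaussian reweighted by $|\det|^2$, so its squared Frobenius norm has mean $n^2+n$ and that of its inverse has mean $n$.

Hence there is $K=n^{O(1)}$ such that, with conditional probability at least $1/2$,
$$\|\mathbf a_p\|,\quad\|\mathbf a_p^{-1}\|,\quad|a_0(p)|^{-1}\ \le K.$$
We then call $\mathbf a$ *good* for $p$. Let $\phi$ be the germ through $p/a_0(p)$, with values in $\hat X$, that satisfies $\mathbf a\phi(\xi)=(1,\zeta+\xi)$. We have $D\phi(0)\xi=\mathbf a_p^{-1}(0,\xi)$. For good $\mathbf a$, it follows that $\|D\phi(0)\|\le K$ and that the first and third conditions of (5.1) hold with $K^3$ in place of $K$.

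*Counting points on a curve.* Independently choose a uniform unit vector $v\in\mathbb C^n$ and a standard Gaussian functional $b$. Condition on $\mathbf a$, $v$, $b$, and the line through $\zeta$ with direction $v$. Let $s$ be a unit-speed complex coordinate on that line, centered at its point nearest the origin.

By Bertini's theorem, the preimage $Y$ of the line is almost surely a smooth intersection of $n-1$ hypersurfaces of degree $d$. Its canonical degree is $d^{n-1}((n-1)d-n-1)\le(n-1)D$. The function $s$ has degree $D$ on $Y$, so $ds$ has at most $(n+1)D$ zeros, counted with multiplicity. The rational function
$$\chi=\frac{d(b/a_0)}{ds}$$
has poles only at these zeros, since the poles of $b/a_0$ have order no greater than those of $s$. Hence its degree is at most $(n+1)D$. Almost surely it is not identically $\pm K$.

Call a point of $Y$ with $s\neq\infty$ *special* if $ds=0$ or $\chi=\pm K$ there. The ramification indices of $s$ at the special points sum to at most $4(n+1)D$.

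Let $\mathcal S$ be the event that the branch of $Y$ through $p$ cannot be continued over the disc of radius $t$ without meeting a special point. On $\mathcal S$, the point $p$ is the end of a lifted segment of length less than $t$ that starts at a special point and meets no other. The set of such ends has area at most $4(n+1)D\pi t^2$ in the flat metric $|ds|$.

The conditional density of $\zeta$ on the line is proportional to $(\beta+|s|^2)^{-n-1}$ for some $\beta\ge1$, so it is at most $n/\pi$. The density of $p$ on $Y$ is therefore at most $n/(\pi D)$. We conclude that
$$\Pr(\mathcal S)\le4n(n+1)t^2 .$$

*Bounds in half of the directions.* Fix $p$ and a good $\mathbf a$. Call $v$ *regular* if $s\mapsto\phi(sv)$ extends to $|s|<t$ and its derivative has norm at most $C'K$ on $|s|\le t/2$. Here $C'$ is ten times the constant of Property 2.4.

If $v$ is not regular, then $\mathcal S$ has probability at least $1/2$ over $b$. This is clear if $\phi(sv)$ does not extend. Otherwise $\chi=b(\partial_s\phi(sv))$. With probability at least $1/2$, its modulus is at most $2K$ at $s=0$ and exceeds $C'K/10$ at a point where the derivative is too large. Property 2.4 then forces $\chi$ to take one of the values $\pm K$.

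Call $p$ *exceptional* if, for every good $\mathbf a$, fewer than half of the directions are regular. The preceding bounds give
$$\tfrac18\,\mu(\text{exceptional points})\le4n(n+1)t^2 .$$

*Bounds in all directions.* Suppose that $p$ is not exceptional. Choose a good $\mathbf a$ with at least half of the directions regular, and expand $\phi=\sum\phi_k$ into homogeneous parts. In regular directions, Cauchy's estimate gives $\|\phi_k(v)\|\le C'K(2/t)^{k-1}$ for $k\ge1$. By Lemma 2.5, the same bound holds in all directions after multiplication by $(3n)^k$.

So $\phi$ converges on a ball of radius $t/O(n)$, with $\|D\phi\|=O(nK)$ there. By (5.1), $X$ is $t/n^{O(1)}$-flat at $p$. Rescaling $t$ completes the proof. ∎

For a unit vector $z$, let $\rho(z,\tau)$ be the largest $t\le1/(10\|z^{\otimes d}\|_\tau)$ such that $X$ is $t$-flat at $[z^{\otimes d}]$ in the norm $\|\cdot\|_\tau$.

**Lemma 5.2.** *For all $z$ and $\tau$, we have $\rho(z,\tau)\ge(d(2+\tau))^{-O(1)}$. Moreover,*
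$$\int\rho(z,\tau)^{-2}\,d\mu_\tau(z)\le n^{O(1)}d\,\log\big(d(2+\tau)\big).$$

*Proof.* The norms $\|\cdot\|_\tau$ and $\|\cdot\|$ differ by a factor of at most $\sqrt{1+4\tau}$. Applying (5.1) to $\phi(u)=(z+u)^{\otimes d}$, for $u\perp z$ and $\|u\|<1/d$, gives the lower bound.

At a zero of $H_\tau$, we have $\|z^{\otimes d}\|_\tau^2\le1+\Xi^2$. Lemmas 2.3 and 5.1 therefore give $\mu_\tau(\rho<t)\le n^{O(1)}d\,t^2$. Integrate this tail bound down to the lower bound for $\rho$. ∎

### 5.2. Taylor integration

Fix a final time $T\ge2$, and put
$$B=\big\lceil(nm\log_2(2T))^{C_0}\big\rceil,\qquad B_1=C_1B,$$
where $C_0$ and $C_1$ are sufficiently large absolute constants.

Extend (4.1) homogeneously of degree one, and view it as a real equation $y'=f(y,\tau)$ on $\mathbb R^{2n+2}$. Cramer's rule gives $f=P/Q$ for polynomials $P$ and $Q$ of degree $O(nd)$ with two properties:

- For real $y$ with $\|y\|\ge1/2$ and for $\tau\ge0$, we have $Q\ge2^{-B}$.
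- For complex arguments with $\|y\|\le8$ and $|\tau|\le5(1+T)$, the polynomials and their first two derivatives are bounded by $2^B$.

Given $(y_0,\tau_0)$, let $y(t)$ be the solution with value $y_0$ at time $\tau_0$, where $t=\tau-\tau_0$. Let $W(t)$ be its derivative with respect to $y_0$, and let $Z=W^{-1}$. Thus $W'=D_yf\,W$ and $Z'=-Z\,D_yf$. Write $\hat y,\hat W,\hat Z$ for their Taylor polynomials of degree $q$, with coefficients $y_k,W_k,Z_k$. A step length $h$ is *admissible* if
$$\sum_{k\le q}\|y_k\|(4h)^k\le8,\qquad\sum_{k\le q}\|W_k\|_F(4h)^k\le2^B,\qquad\sum_{k\le q}\|Z_k\|_F(4h)^k\le2^B. \tag{5.2}$$

---

**Algorithm 1.** Integration of the shifted Gauss–Newton flow

Given $\mathcal A$, a unit vector $z(0)$, and $T\ge2$.

**For** $K=1,2,4,\dots$:

1. Set $q\leftarrow4B_1(K+1)$, $y_0\leftarrow z(0)$, and $\tau_0\leftarrow0$.
2. Repeat at most $K$ times:
   - Compute $\hat y,\hat W,\hat Z$ at $(y_0,\tau_0)$.
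   - Let $h$ be the largest admissible number among $2^{-j}(1+\tau_0)$, $0\le j\le B$.
   - With $t=\min(h,T-\tau_0)$, set $y_0\leftarrow\hat y(t)$ and $\tau_0\leftarrow\tau_0+t$.
   - If $\tau_0=T$, return $y_0$.

---

The first lemma below shows that flatness makes long steps admissible. The second shows that admissible steps are accurate.

**Lemma 5.3.** *There is an absolute constant $0<c<1$ with the following property. Let $\tau_0,\tau_*\in[0,T]$, and put $h_*=c(1+\tau_*)\rho(z(\tau_*),\tau_*)$. If $|\tau_0-\tau_*|\le h_*$ and $\|y_0-z(\tau_0)\|\le2^{-B_1}$, then every $h\le h_*$ is admissible at $(y_0,\tau_0)$.*

*Proof.* Write $z_*=z(\tau_*)$, $\rho=\rho(z_*,\tau_*)$, and $\theta=1/\|z_*^{\otimes d}\|_{\tau_*}$. Use the flat chart $\phi(\xi)=p+\xi+g(\xi)$ at $p=\theta z_*^{\otimes d}$. Treat $\eta=\bar\xi$ as an independent complex variable, and let $\tau$ be complex. The potential is $\psi=\log k$, where
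$$k=\langle\phi(\xi),\phi(\bar\eta)\rangle_{\tau_*}+(\tau-\tau_*)\langle\Gamma\phi(\xi),\Gamma\phi(\bar\eta)\rangle .$$
Note that $\|\Gamma a\|^2\le4\|a\|_{\tau_*}^2/(1+\tau_*)$ for every $a$.

Let $c_1$ be a small absolute constant, and suppose that $\|\xi\|,\|\eta\|\le c_1\rho$ and $|\tau-\tau_*|\le c_1(1+\tau_*)$. The Schwarz lemma gives $\|Dg\|\le c_1$ there. Hence, in operator norm,
$$\psi_{\xi\eta}=I+O(c_1),\qquad \psi_{\tau\eta}=O\big((1+\tau_*)^{-1}\big).$$
By (4.2), the equations for $\xi$ and $\eta$ have holomorphic right sides of size $O((1+\tau_*)^{-1})$.

We next recover $z$. Write $\phi(\xi)=\kappa(z_*+u)^{\otimes d}$ with $u\perp z_*$. Contracting with $\bar z_*^{\otimes(d-1)}$ shows that $\kappa(z_*+u)$ is within $2\rho\le\theta/5$ of $\theta z_*$. So $u$ is holomorphic in $\xi$, with $\|u\|\le1/4$, and $\|Du\|=O(1/\rho)$ on the smaller ball.

Conversely, $\xi$ is the projection of $(z_*+u)^{\otimes d}/\langle(z_*+u)^{\otimes d},p\rangle_{\tau_*}$ on $T_p$. The derivative of this inverse map is at most $2^{O(d)}\sqrt{1+T}$.

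Finally, write $z=a(z_*+u)$. The condition $z^\dagger z'=0$ becomes
$$(\log a)'=-\frac{u^\dagger u'}{1+u^\dagger u}.$$

Now use the variables $\xi/\rho$ and $\log a$, their independent conjugates, and the time $(\tau-\tau_*)/(\rho(1+\tau_*))$. In these variables the field is holomorphic and bounded by an absolute constant on a ball of absolute radius. For small $c$, the solution through $y_0$ therefore exists on the complex disc $|t|\le8h_*$. By Cauchy's estimate and Gronwall's inequality, its derivative with respect to the initial value, and the inverse of that derivative, are $O(1)$ in these variables.

The change to the coordinates $y$ and its inverse have derivatives at most $2^{O(d)}(dT)^{O(1)}$, by Lemma 5.2. Thus $\|y\|\le4$ and $\|W\|_F,\|Z\|_F\le2^{B-1}$ on the disc. Cauchy's estimate now gives (5.2). ∎

**Lemma 5.4.** *Let $2^{-B}\le h\le1+T$ be admissible at $(y_0,\tau_0)$, and suppose that $e=\|y_0-z(\tau_0)\|+2^{-q}\le2^{-3B_1}$. Then $\|\hat y(t)-z(\tau_0+t)\|\le2^{B_1}e$ for $0\le t\le h$.*

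*Proof.* Consider the polynomials in $t$
$$Q\hat y'-P,\qquad Q^2(\hat Z'+\hat Z\,D_yf),\qquad \hat W\hat Z-I,$$
where $P$, $Q$, and $D_yf$ are evaluated at $(\hat y(t),\tau_0+t)$. They vanish to order $q$ at $t=0$. By (5.2), they are bounded by $2^{O(B)}$ on $|t|\le2h$. The Schwarz lemma bounds them by $2^{O(B)-q}$ on $[0,h]$.

Put $\delta(t)=z(\tau_0+t)-\hat y(t)$. As long as $\|\delta\|\le1/2$, the terms linear in $\delta$ cancel in $(\hat Z\delta)'$ up to these defects. This gives
$$\|(\hat Z\delta)'\|\le2^{O(B)}\big(2^{-q}+\|\delta\|^2\big),\qquad \|\delta\|\le2^{O(B)}\|\hat Z\delta\|.$$
Since $h\le2^B$, the running maximum $\Delta$ of $\|\delta\|$ satisfies $\Delta\le2^{B_1-1}(e+\Delta^2)$, provided $C_1$ is large. While $\Delta\le2^{-B_1}$, this forces $\Delta\le2^{B_1}e\le2^{-2B_1}$. By continuity, the bound holds on all of $[0,h]$. ∎

**Theorem 5.5.** *For every tensor with $\|\mathcal A\|_F\le1$, every $T\ge2$, and every unit vector $z(0)$, Algorithm 1 returns a vector within $1/T$ of $z(T)$. For a uniform starting point, the expected number of operations is at most $(nm\log(2T))^{O(1)}E$.*

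*Proof.* We first check accuracy. Suppose that the current error is at most $2^{-B_1}$. Lemma 5.3 with $\tau_*=\tau_0$, together with Lemma 5.2, shows that $h=2^{-B}(1+\tau_0)$ is admissible. So the step is defined. By Lemma 5.4 and induction, the error after $k\le K$ steps, plus $2^{-q}$, is at most
$$2^{(B_1+1)k-q}\le2^{-3B_1}.$$
Both lemmas therefore apply throughout every pass, and any output is within $1/T$ of $z(T)$.

We next count steps. Write $\rho(\tau)=\rho(z(\tau),\tau)$, and consider a step $[\tau_0,\tau_0+h]$ that does not reach $T$. Every $\tau_*$ in this interval satisfies
$$c(1+\tau_*)\rho(\tau_*)\le2h .$$
This is immediate if $h=1+\tau_0$. Otherwise, its failure would make $2h$ admissible by Lemma 5.3. Each such step thus contributes at least $c/2$ to the integral in
$$N=1+\frac2c\int_0^T\frac{d\tau}{(1+\tau)\rho(\tau)} .$$
The algorithm stops in or before the first pass with $K\ge N$.

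Evaluating $f$ and $D_yf$ takes $(nm)^{O(1)}E$ operations. The only divisions are by positive quantities, since the linear system in (4.1) is positive definite. Relaxed power series arithmetic [13] then produces the Taylor polynomials in $(nm)^{O(1)}E\,q\log^3q$ operations. We have $q=O(B_1K)$, and Lemma 5.2 gives $\log N=O(B)$. The total cost of all passes is therefore at most $B^{O(1)}E\,N^2$.

Finally, the Cauchy–Schwarz inequality and Lemma 4.1 give
$$\mathbb EN^2\le2+\frac8{c^2}\log(1+T)\int_0^T\left(\int\rho(z,\tau)^{-2}\,d\mu_\tau(z)\right)\frac{d\tau}{1+\tau}.$$
By Lemma 5.2, this is at most $B^{O(1)}$. ∎

### 5.3. Computing eigenpairs

From an output $(x,\ell)$ with $x\ne0$, we form $\hat x=x/\|x\|$ and $\hat\lambda=\hat x^\dagger F(\hat x)$. Given $0<\eta<1$, Lemma 2.3 lets us choose $T=n^{O(1)}d/\eta^2$ so that
$$\Pr\big(\Xi/\sqrt T\le\eta\big)\ge3/4. \tag{5.3}$$

**Corollary 5.6.** *For every tensor with $\|\mathcal A\|_F\le1$ and every $0<\varepsilon\le1/2$, a unit vector $\hat x\in\mathbb C^n$ and a number $\hat\lambda\in\mathbb C$ with*
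$$\|\mathcal A\hat x^{m-1}-\hat\lambda\hat x\|\le\varepsilon$$
*can be found in an expected $(nm\log(1/\varepsilon))^{O(1)}E$ operations.*

*Proof.* Take $\eta=\varepsilon/(2\cdot3^d)$, and suppose that the event in (5.3) holds. In the chart $\ell=1$, on the sphere $\|x\|=1/2$, we have $\|G+x\|\le1/4$. The perturbation in Lemma 2.3 has norm at most $2^d\eta<1/4$ there. By Rouché's theorem, exactly one zero of $H_T$ lies inside this sphere.

Hence, with probability at least $\frac34(1-d^{-n})>\frac12$, the unit vector $z(T)=(x,\ell)$ satisfies $\|x\|\ge1/\sqrt5$ and $\|G(z(T))\|\le\eta$. The residual of $x/\|x\|$ is then at most $3^d\eta=\varepsilon/2$. The integration error adds $O(d/T)$, which is at most $\varepsilon/2$ for a suitable $T$ in (5.3).

Repeat with new starting points until the computed residual is at most $\varepsilon$. The expected number of runs is at most two, and Wald's identity gives the cost. ∎

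**Corollary 5.7.** *Let $\|\mathcal A\|_F\le1$ and $0<\sigma,\varepsilon,\delta\le1/2$. There is a $T$ with $\log T=O(m+\log(n/(\sigma\varepsilon)))$ for which the following holds. With probability at least $1-\delta$, the outputs of $\lceil2M\log(M/\delta)\rceil$ independent runs of Algorithm 1 include a pair within $\varepsilon$ of every class for which the smallest singular value of $C(\lambda,x)$ is at least $\sigma$. The expected total cost is at most*
$$M\log(M/\delta)\,\big(nm\log(1/(\sigma\varepsilon))\big)^{O(1)}E .$$

*Proof.* Fix such a class, with representative $(\lambda_*,x_*)$, and put $t=c_2\sigma\varepsilon/d^2$ for a small absolute constant $c_2$. For $u\perp x_*$ with $\|u\|\le t$, and for any $\lambda$, we claim that
$$\|F(x_*+u)-\lambda(x_*+u)\|\ge\sigma\|u\|/4. \tag{5.4}$$
The component of this vector along $x_*$ is $\lambda_*-\lambda+O(d\|u\|)$. Its orthogonal component is
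$$UC(\lambda_*,x_*)U^\dagger u+(\lambda_*-\lambda)u+O(d^2\|u\|^2).$$
If (5.4) failed, the first expression would give $|\lambda-\lambda_*|=O(d\|u\|)$. The second would then have norm at least $\sigma\|u\|/2$, a contradiction.

Consider the region
$$\Omega=\{[x_*+u:\ell]:\ u\perp x_*,\ \|u\|<t,\ |\ell|<2\}.$$
Since $|\lambda_*|\le1$, Lemma 2.1 and (5.4) show that $G$ has total multiplicity $d-1$ in $\Omega$. On the boundary, $\|G\|\ge\sigma t/4$. This follows from (5.4) where $\|u\|=t$, and from $\|G\|\ge2^{d-1}\|x\|-\|x\|^d\ge1/2$ where $|\ell|=2$.

Take $\eta=\sigma t/(8\cdot3^d)$. On the event in (5.3), Rouché's theorem places $d-1$ zeros of $H_T$ in $\Omega$. Therefore
$$\mu_T(\Omega)\ge\frac34\cdot\frac{d-1}{d^n}>\frac1{2M}.$$
When $[z(T)]\in\Omega$, the computed pair is within $O(d(t+1/T))\le\varepsilon$ of the class.

By Lemma 2.1 and Bézout's theorem, there are at most $M$ nondegenerate classes. Each class under consideration is missed by all runs with probability at most $\delta/M$. A union bound and Theorem 5.5 complete the proof. ∎

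### 5.4. Comparison to other methods

Applying the smoothed bound of [5] to a small random perturbation of (2.1) gives an approximate eigenpair at a cost polynomial in $1/\varepsilon$. Corollary 5.6 replaces this by a polynomial in $\log(1/\varepsilon)$. It does not conflict with the hardness results of [12], which impose further conditions, such as a prescribed or extremal eigenvalue.

For a generic tensor, Corollary 5.7 applies to all $M$ classes once $\sigma$ is small enough. Apart from polynomial factors, its cost is then the size of the output. An exponentially small $\sigma$ adds only a polynomial factor. The corollary does not bound the cost in terms of the number of *real* eigenpairs, which can be much smaller than $M$.

Two ingredients of the method have precedents in polynomial system solving. Shub and Smale [21] used complex conjugation to obtain iterations that converge from generic starting points, and power series have been used to choose steps in path tracking [22]. The exact basin volumes and the tensor-independent estimate in Lemma 5.1 are what turn these ingredients into a cost bound.

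## 6. Conclusions

We have given a shifted flow for the tensor eigenproblem that converges from almost every starting point and has basins of equal volume for all nondegenerate classes. Its expected integration cost is polynomial for every tensor. It computes the unstable and nonreal eigenpairs on the same footing as the stable ones.

The proofs of Theorem 4.3(a), (b) and Theorem 5.5 use only that $G$ consists of $n$ forms of degree $d$ with $\|\Gamma\|\le2$. They therefore apply to any such polynomial system.

Several questions remain. We have counted arithmetic operations, and we do not know whether the expected bit cost is also polynomial. The exponents can surely be reduced, and the behavior of low-order discretizations of (4.1) should be tested numerically. The global behavior of the complex SS-HOPM iteration itself is not settled here.
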